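# On polynomial solutions of linear programs with unbounded parameters: undecidability and universality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that no algorithm decides whether a system of strict linear inequalities, with coefficients affine in two unbounded real parameters, has a solution that is *polynomial* in the parameters. This holds even when a *smooth* solution is known to exist. More precisely, every nonempty bounded open convex set whose rational points are recursively enumerable is the set of first-stage decisions that admit polynomial recourse in such a system. For strict linear inequalities with one parameter, the problem is decidable. The construction also gives a finitely generated preordering, in three variables and with noncompact positivity set, whose membership problem is undecidable.

## 1 Introduction

An optimization problem with uncertain data may contain two kinds of variables. First-stage decisions are fixed before the parameters are known, while recourse decisions may depend on them [6]. The recourse is then an unknown function, and a standard approximation is to look for it among polynomials of increasing degree. The basic question about this procedure is whether anything is lost in the limit.

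Bliman and Prieur [9], extending [8], answered it for strict convex constraints with continuous data on a *compact* parameter set: if the constraints can be met at each parameter value, a polynomial meets them. On an *open*, possibly unbounded, parameter set, they obtain only a $C^\infty$ solution. Some loss is unavoidable there, since $0<(1+\delta^2)x<1$ has no polynomial solution on $\mathbb R$. One would therefore like a criterion for when the smooth solution can be replaced by a polynomial one, and a way to compute the conservativeness when it cannot.

We show that there is no effective criterion and no such computation, already for *linear* constraints whose coefficients are *affine in two parameters*. This follows from a characterization, in the manner of the solution of Hilbert's tenth problem. A nonempty bounded open convex set is the set of first-stage decisions admitting polynomial recourse, in some linear program with rational data, if and only if its rational points are recursively enumerable. Two parameters are needed: with one, the set is always semialgebraic and can be computed.

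The method also answers a question of real algebra. The *membership problem* asks whether a polynomial $f$ can be written as $\sigma_0+\sum_i\sigma_ig_i$, with given $g_i$ and sums of squares $\sigma_i$. These are the certificates used to verify polynomial solutions in practice. Their degrees cannot in general be bounded in terms of $\deg f$ and the $g_i$ [22]. Augustin [3] studied whether the polynomials of bounded degree that have such a certificate nevertheless form a semialgebraic set, and proved that they do in one variable. We show that in three variables this set need not be semialgebraic, and that membership is undecidable. To our knowledge, undecidability of positivity questions of this kind was previously known only for noncommutative algebras [18].

Several neighbouring problems have positive solutions. Separation of two semialgebraic sets by a polynomial is decidable, even for unbounded sets [2]. There are criteria for homogeneous linear problems in polynomials with nonnegative coefficients [12, 13], and for $C^k$ solutions of linear inequalities [15, 16]. The closest negative results that we know concern linear equations over $\mathbb N[X]$ [20] and linear partial differential or difference equations [1, 11]. Our problem has no integrality condition and no derivative, and each constraint involves the unknown function at a single parameter value.

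The proofs borrow several ideas. Counter machines are encoded by prime exponents, as in [10, 19], and iterations by functional equations for generating functions, as in [7]. Equations with separated variables were used to express substitutions in [5]. Here the separation of variables is forced by inequalities, because a polynomial that is bounded on a strip depends on one variable only; see [21] for the general theory of bounded polynomials. Lemma 6 uses a classical feature of lacunary powers, compare [14].

Section 2 states the results. The main one is Theorem 1, and Corollary 2 draws its consequences for feasibility and optimal values. Theorem 3 treats one parameter, and Theorem 4 the membership problem. Section 3 contains the proofs.

## 2 Existence of polynomial solutions

Inequalities between vectors are componentwise, and $\mathbb N=\{0,1,\dots\}$. A *program* is a finite system

$$A(\delta)x+B(\delta)y<b(\delta),\qquad \delta\in\mathbb R^m,\quad x\in\mathbb R^p,\quad y\in\mathbb R^d, \tag{1}$$

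where the entries of $A,B,b$ belong to $\mathbb Q[\delta]$. It is *affine* if these entries have degree at most one. For fixed $y$, a *solution on* $\Omega\subset\mathbb R^m$ is a function $x(\delta)$ that satisfies (1) at every $\delta\in\Omega$. We study the convex set

$$Y_{\rm pol}=\{y\in\mathbb R^d:\ (1)\text{ has a polynomial solution on }\mathbb R^m\}.$$

Polynomial solutions may have arbitrary real coefficients and arbitrary degree.

We use two results of [9], stated here for linear constraints.

**Theorem (Bliman–Prieur).** *Fix $y$, and suppose that (1) is solvable in $x$ at each $\delta\in\Omega$. If $\Omega$ is compact, there is a polynomial solution on $\Omega$. If $\Omega$ is open, there is a $C^\infty$ solution on $\Omega$.*

A set of rational points is *recursively enumerable* if some algorithm lists its elements. Our main result is the following.

**Theorem 1.** *Let $Y\subset\mathbb R^d$ be nonempty, bounded, open and convex. The following are equivalent.*

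*(i) The set $Y\cap\mathbb Q^d$ is recursively enumerable.*

*(ii) $Y=Y_{\rm pol}$ for some program, with any number of parameters.*

*(iii) There is an affine program with $m=2$ such that:*

- *for every $y\in\mathbb R^d$, it has a $C^\infty$ solution on $\mathbb R^2$;*
- *for $y\in Y$, it has a polynomial solution on $\mathbb R^2$;*
- *for $y\notin Y$, it has no polynomial solution, even on the quadrant $[0,\infty)^2$.*

*The program in (iii) can be computed from an algorithm listing $Y\cap\mathbb Q^d$ and a rational box containing $Y$.*

On a compact box of parameters, by contrast, the decisions that admit polynomial recourse form a semialgebraic set, by [9] and quantifier elimination.

We next turn to worst-case optimal values. For a program without first-stage variable, put

$$\gamma_{\rm pt}=\sup_{\delta\in\mathbb R^m}\inf\{x_1: A(\delta)x<b(\delta)\},\qquad
\gamma_{\rm pol}=\inf_{x(\cdot)}\ \sup_{\delta\in\mathbb R^m}x_1(\delta),$$

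where $x(\cdot)$ ranges over the polynomial solutions on $\mathbb R^m$. Thus $\gamma_{\rm pol}$ is the limit of the polynomial approximations. On a compact parameter set, their conservativeness vanishes [9].

**Corollary 2.** *(a) There is a fixed affine program with $m=d=2$, having a $C^\infty$ solution for every $y$, for which no algorithm decides whether a given $y\in\mathbb Q^2$ lies in $Y_{\rm pol}$. For $y\in Y_{\rm pol}\cap\mathbb Q^2$, the least degree of a polynomial solution is not bounded by any computable function on $\mathbb Q^2$.*

*(b) Let $\gamma\in[0,1)$ be the limit of a computable nonincreasing sequence of rationals. There is an affine program with $m=2$ such that $\gamma_{\rm pt}=0$ and $\gamma_{\rm pol}=\gamma$. In particular, $\gamma_{\rm pol}$ can be a noncomputable real number.*

*(c) For affine programs with $m=2$ and $\gamma_{\rm pt}=0$, the property $\gamma_{\rm pol}=\gamma_{\rm pt}$ is $\Pi^0_2$-hard. Hence neither this property nor its negation is semidecidable.*

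The number of parameters in these statements cannot be reduced.

**Theorem 3.** *For every program (1) with $m=1$, the set $Y_{\rm pol}$ is semialgebraic, and a description of it can be computed. In particular, polynomial solvability on $\mathbb R$ is decidable for rational $y$.*

Finally, we consider sums of squares. The *quadratic module* generated by $g_1,\dots,g_r$ consists of the polynomials $\sigma_0+\sum_i\sigma_ig_i$, where the $\sigma_i$ are sums of squares of real polynomials. It is a *preordering* if it is closed under multiplication.

**Theorem 4.** *Let $Y\subset\mathbb R^d$ be nonempty, bounded, open and convex, with $Y\cap\mathbb Q^d$ recursively enumerable. There are $f_0,\dots,f_d,g_1,\dots,g_r\in\mathbb Q[s,t,z]$ such that the quadratic module $T\subset\mathbb R[s,t,z]$ generated by the $g_i$ is a preordering, and*

$$Y=\{y\in\mathbb R^d:\ f_0+y_1f_1+\dots+y_df_d\in T\}.$$

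*In particular, there is a fixed finitely generated preordering of $\mathbb R[s,t,z]$ for which membership of rational polynomials is undecidable, and whose intersection with some finite-dimensional space of polynomials is not semialgebraic.*

The generators in Theorem 4 all vanish on a plane, so their positivity set is not compact. We do not settle the membership problem for compact positivity sets or in two variables. Nor do we extend Theorem 3 to nonlinear convex constraints.

## 3 Proof of the results

### 3.1 Proof of Theorem 1

Clearly (iii) implies (ii). For rational $y$ and a fixed degree, the existence of a polynomial solution is a first-order statement about the reals, and so is decidable [24]. Running through all $y$ and all degrees shows that (ii) implies (i).

Assume (i). After a rational affine change of $y$, we may suppose that $Y\subset(0,1)^d$. We first describe $Y$ by functional equations in one variable, and then express these by inequalities in two parameters. Every step is effective.

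**Functional equations that compute.** A *substitution system* is a finite set of equations in unknown polynomials $u_i\in\mathbb R[s]$, each of one of the forms

$$\sum_i c_i(s)u_i(s)=0, \tag{L}$$

$$u_i(s)=u_j(\varphi(s)), \tag{S}$$

with given $c_i,\varphi\in\mathbb Q[s]$. A homogeneous linear equation containing terms $u_j(\varphi(s))$ is brought to this form by introducing an unknown for each such term.

**Lemma 5.** *Let $\nu:\mathbb N\to\mathbb N$ be computable, and let $c(k)$, $k\in\mathbb N$, be an exactly computable sequence of dyadic rationals in $[0,1]$. One can construct a finite set $\Pi$ of primes containing $2$, and a substitution system with distinguished unknowns $v,w$, with the following properties.*

*Define a linear map $L_{c,\nu}$ on $s\mathbb R[s]$ by*

$$L_{c,\nu}\,s^N=c(k)\,s^{2^{\nu(k)}G}\qquad(N\ge1),$$

*where $k$ is the exponent of $2$ in $N$, and $G$ is the largest divisor of $N$ with no prime factor in $\Pi$. Then $(v,w)$ extends to a solution if and only if $v\in s\mathbb R[s]$ and $w=L_{c,\nu}v$. If moreover the coefficients of $v$ are nonnegative with sum $1$, the extension can be chosen with all coefficients in $[0,1]$.*

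*Proof.* Counter machines compute every recursive function [19]. Allowing fair coin tosses, we can therefore build a machine that does the following when its first counter contains $k$ and its other counters are arbitrary.

1. It clears the other counters and computes integers $j,l$ with $c(k)=j/2^l$.
2. It tosses $l$ coins to draw an integer uniformly from $\{0,\dots,2^l-1\}$, and rejects if that integer is at least $j$.
3. Otherwise it leaves $\nu(k)$ in the first counter, clears the others, and accepts.

For each input, the tree of possible computations is finite.

Assign distinct primes to the counters, with $2$ assigned to the first, and let $\Pi$ be the set of these primes. Store the counters as the corresponding exponents of an integer $N\ge1$. The factor $G$ of $N$ is then never changed. Each nonfinal state $q$ carries one of three instructions, where $\pi\in\Pi$:

- multiply $N$ by $\pi$ and go to $q'$;
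- if $\pi$ divides $N$, divide by $\pi$ and go to $q'$, and otherwise go to $q''$;
- go to $q'$ or $q''$, each with probability $1/2$.

Introduce an unknown $u_q$ for each state. Require $v$ and every $u_q$ to be $s$ times a further unknown. In the three cases, the state $q$ *sends* the following polynomials.

- It sends $u_q(s^\pi)$ to $q'$.
- We impose $u_q(s)=\sum_{j=0}^{\pi-1}s^ju_{q,j}(s^\pi)$, which determines new unknowns $u_{q,j}$ uniquely. The state sends $u_{q,0}(s)$ to $q'$, and $u_q(s)-u_{q,0}(s^\pi)$ to $q''$.
- It sends $u_q/2$ to each of $q'$ and $q''$.

Final states send nothing. We require $u_q$ to equal the sum of what is sent to $q$, plus $v$ if $q$ is the initial state. Let $w$ be the unknown of the accepting state.

Identify the coefficients of the $u_q$ with a finitely supported function $u$ on the configurations $(q,N)$, and place $v$ at the initial state. The equations become

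$$u=v+\mathcal Tu.$$

Here $\mathcal T$ maps a nonfinal configuration to the probability distribution of its successor, and a final configuration to $0$.

The sum $u=\sum_{n\ge0}\mathcal T^nv$ is finite. It solves the equations and gives $w=L_{c,\nu}v$. If $u'$ is the difference of two solutions with the same $v$, then

$$\|u'\|_1=\|\mathcal Tu'\|_1\le\|u'\|_1-\|u'|_{\rm final}\|_1 .$$

So $u'$ vanishes on final configurations, and $v$ determines $w$.

Suppose that $v$ is a probability vector. The coefficients of $\sum_n\mathcal T^nv$ are then the expected numbers of visits to the configurations. No computation visits a configuration twice, since repeating the cycle would give an infinite computation. These coefficients thus lie in $[0,1]$. Every nonzero coefficient of an auxiliary unknown is a coefficient of $v$ or of some $u_q$. ∎

**Convex combinations from a single inequality.** List all pairs $(y^k,r_k)$, $k\in\mathbb N$, with $y^k$ dyadic, $r_k\in(0,1]$ rational, and

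$$y^k+[-r_k,r_k]^d\subset Y.$$

This can be done effectively, since such a cube lies in $Y$ exactly when its vertices do. The $y^k$ are dense in the open convex set $Y$, so their convex hull is $Y$.

Choose computably integers $n_k\ge1$ with $64\cdot2^{-n_k}\le r_k/8$, and put

$$\nu(0)=0,\qquad \nu(k+1)=\nu(k)+n_k+n_{k+1},\qquad N_k=2^{\nu(k)},$$

$$\theta_k(s)=16\,(s^{N_k}-s^{2N_k})^2 .$$

**Lemma 6.** *Let $(\lambda_k)$ be a finitely supported real sequence with $\sum_k\lambda_k=1$. If $\sum_k\lambda_k\theta_k\ge0$ on $[0,1]$, then $\sum_k\lambda_ky^k\in Y$.*

*Proof.* Put $s_l=2^{-1/N_l}$ and $M_{kl}=\theta_k(s_l)\ge0$. Then $M_{kk}=1$. For $\rho>0$ we have $1-2^{-\rho}\le\rho$ and $2^{-\rho}\le1/\rho$. Taking $\rho=N_k/N_l$ gives $M_{kl}\le16\cdot2^{-|\nu(k)-\nu(l)|}$. Summing two geometric series,

$$\sum_{l\ne k}M_{kl}\le64\cdot2^{-n_k}\le r_k/8. \tag{2}$$

Let $M$ act on bounded sequences in $\mathbb R^{d+1}$, with the supremum norm. By (2), $\|M-I\|\le1/8$. There is therefore a sequence $(\omega_l)$ of norm at most $2$ such that

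$$\sum_lM_{kl}\,\omega_l=(1,y^k)\qquad\text{for all }k.$$

By (2) again, $\|\omega_k-(1,y^k)\|_\infty\le r_k/4$. We can thus write $\omega_k=\mu_k(1,\hat y^k)$, with $\mu_k\ge3/4$ and

$$\|\hat y^k-y^k\|_\infty\le\frac{r_k/4+r_k/4}{3/4}\le r_k .$$

Hence $\hat y^k\in Y$.

Put $\theta=\sum_k\lambda_k\theta_k$ and $y=\sum_k\lambda_ky^k$. Then

$$(1,y)=\sum_l\theta(s_l)\,\mu_l\,(1,\hat y^l),$$

and the series converges absolutely. So $y$ is a countable convex combination of points of $Y$. If $y\notin Y$, some affine function is positive on $Y$ and nonpositive at $y$, which contradicts this identity. ∎

The two lemmas combine as follows.

**Proposition 7.** *One can construct a substitution system in unknowns $u_0,\dots,u_\ell$, with $\ell>d$, such that:*

*(a) In every solution, $u_j=\eta_js$ for $0\le j\le d$, with real constants $\eta_j$. If $\eta_0=1$ and $u_\ell\ge0$ on $[0,1]$, then $(\eta_1,\dots,\eta_d)\in Y$.*

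*(b) For each $y\in Y$, there is a solution in which $(\eta_0,\dots,\eta_d)=(1,y)$, the polynomial $u_\ell$ is a sum of squares, and $|u_i|\le4$ on $[-\frac12,\frac12]$ for all $i$.*

*Proof.* We use several systems from Lemma 5, with a common input $v$ and otherwise disjoint unknowns.

First let $L$ be the operator with weights $c(k)=2^{-2^k}$ and with the identity as exponent function. Impose

$$Lv=v(s/2). \tag{3}$$

No exponent occurring in $Lv$ is divisible by an odd prime of the set $\Pi$ attached to $L$. By (3), the same holds for $v$. On the remaining monomials $s^N$, the operator $L$ is multiplication by $2^{-2^k}$, where $k$ is the exponent of $2$ in $N$. The right side of (3) multiplies $s^N$ by $2^{-N}$. Consequently (3) holds exactly when

$$v=\sum_k\lambda_ks^{2^k}$$

for a finitely supported real sequence $(\lambda_k)$.

Next apply Lemma 5 with exponent function $0$, and with weights $1$, respectively $y^k_j$. Apply it once more with weights $1$ and the function $\nu$ chosen before Lemma 6. The outputs are

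$$u_0=\Big(\sum_k\lambda_k\Big)s,\qquad u_j=\Big(\sum_k\lambda_ky_j^k\Big)s\quad(1\le j\le d),\qquad w=\sum_k\lambda_ks^{N_k}.$$

Finally impose

$$u_\ell=w(s^2)-2w(s^3)+w(s^4),$$

so that $u_\ell=\frac1{16}\sum_k\lambda_k\theta_k$. Lemma 6 gives (a).

For (b), write $y$ as a finite convex combination $\sum_k\lambda_ky^k$. Then $u_\ell$ is a sum of squares. By Lemma 5, all unknowns can be chosen with coefficients in $[-2,2]$, and they are then bounded by $4$ on $[-\frac12,\frac12]$. ∎

**Passage to two parameters.** Write $\delta=(s,t)$ and $y_0=1$. Take recourse variables $X_i,Z_i$ for $0\le i\le\ell$, together with $V,V'$. Impose the strict linear inequalities

$$|X_i|<5+(4s^2-1)V,\qquad |Z_i|<5+(4t^2-1)V',\qquad V>0,\qquad V'>0, \tag{4}$$

$$t^2X_\ell>-1. \tag{5}$$

Impose also the following equations, in which each occurrence of $W$ is a separate new recourse variable:

$$\begin{aligned}
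X_i-Z_i&=(t-s)W &&\text{for }0\le i\le\ell,\\
X_i-Z_j&=(t-\varphi(s))W &&\text{for each equation (S)},\\
\textstyle\sum_ic_i(s)X_i&=0 &&\text{for each equation (L)},\\
X_j&=y_js+s^2W &&\text{for }0\le j\le d.
\end{aligned} \tag{6}$$

We check three properties of this system.

*It is solvable at each $(s,t)$, for every $y$.* Take $X_i=Z_i=0$ and $V=V'=1$. In the last line of (6), take $W=-y_j/s$ if $s\ne0$. In all other cases take $W=0$.

*A polynomial solution on the quadrant forces $y\in Y$.* By (4), $X_i$ is bounded for $0\le s\le\frac12$, $t\ge0$. It is therefore independent of $t$, say $X_i=u_i(s)$. Likewise $Z_i$ depends only on $t$. The equations (6) hold on the quadrant, and hence identically. Their first line gives $Z_i=u_i(t)$. The next two lines show that the $u_i$ solve the system of Proposition 7, and the last gives $\eta_j=y_j$. Letting $t\to\infty$ in (5) gives $u_\ell\ge0$ on $[0,1]$. So $y\in Y$, by Proposition 7(a).

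*For $y\in Y$, there is a polynomial solution on $\mathbb R^2$.* Take the $u_i$ of Proposition 7(b), and put $X_i=u_i(s)$ and $Z_i=u_i(t)$. Then (5) holds, and polynomial division provides the $W$ in (6). Put

$$V=\tfrac14\big(1+(2s)^{2N}\big).$$

For $|s|\le\frac12$, we have $5+(4s^2-1)V\ge\frac92>|u_i(s)|$. By continuity, there is $\varepsilon>0$ such that all $|u_i|<5$ for $|s|\le\frac12+\varepsilon$. This settles the range $\frac12\le|s|\le\frac12+\varepsilon$. For $|s|\ge\frac12+\varepsilon$, the polynomial $(4s^2-1)V$ exceeds every $|u_i|$ once $N$ is large enough. We choose $V'$ in the same way.

**Reduction to an affine program.** It remains to remove the equations and the coefficients of higher degree. Introduce recourse variables equal to $y_0,\dots,y_d$, and use them in place of the $y_j$ in (6). Then generate every product of a monomial and a variable by a chain of new variables, linked by equations $w=su$ or $w=tu$. All other constraints now have coefficients independent of $(s,t)$.

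A polynomial that is bounded on the quadrant is constant. We use this fact twice.

- Replace each equation $E=0$ with constant coefficients by $|sE|<1$. For a polynomial solution on the quadrant, $sE$ is constant, so $E=0$.
- Replace $w=su$ by
$$|w-su|<1,\qquad |tw-su'|<1,$$
with a new variable $u'$. For a polynomial solution on the quadrant, the first inequality gives $w=su+\kappa$ with $\kappa$ constant. At $s=0$, the second gives $|t\kappa|<1$ for all $t\ge0$. Hence $\kappa=0$. The equation $w=tu$ is treated symmetrically.

The result is an affine program. Each of its polynomial solutions on the quadrant gives one of (4)–(6). Conversely, each pointwise or polynomial solution of (4)–(6) extends to the new program, by taking $u'=tu$, or $u'=su$ in the symmetric case. The three properties above are therefore preserved. The first of them gives a $C^\infty$ solution, by the theorem of Bliman and Prieur. This proves (iii). ∎

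### 3.2 Proof of Corollary 2

Let $H\subset\mathbb N$ be recursively enumerable and undecidable.

(a) Put $e_n=(2^{-n},4^{-n})$, and let $Q_n$ be the open square with centre $e_n$ and half-side $4^{-n}/16$. The set

$$Y=\operatorname{conv}\bigcup_{n\in H}Q_n \tag{7}$$

is nonempty, bounded, open and convex. Its rational points are recursively enumerable, since each lies in the convex hull of finitely many of the squares.

If $j\in H$, then $e_j\in Y$. Suppose that $j\notin H$, and consider

$$\psi_j(y)=y_2-2^{1-j}y_1+4^{-j}.$$

For $n\ne j$, we have $\psi_j(e_n)=(2^{-n}-2^{-j})^2\ge4^{-n}/4$. On $Q_n$, the function $\psi_j$ differs from this value by at most $3\cdot4^{-n}/16$. So $\psi_j>0$ on $Y$, whereas $\psi_j(e_j)=0$. Thus $e_j\in Y$ if and only if $j\in H$.

Theorem 1 gives the required program. A computable degree bound, combined with [24], would decide $H$.

(b) The rational points of $Y=(\gamma,1)$ are recursively enumerable. In the program given by Theorem 1, regard $y$ as the first recourse variable, and add the constraint $0<y<1$. Every such $y$ is feasible at every $\delta$, so $\gamma_{\rm pt}=0$.

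In a polynomial solution, $y$ is bounded and therefore constant. The possible constants are exactly the elements of $Y$, so $\gamma_{\rm pol}=\gamma$. The number $\gamma=\sum_{n\notin H}4^{-n-1}$ satisfies the hypothesis and is not computable.

(c) Let $H_e$ be the $e$-th recursively enumerable set. The set of $e$ for which $H_e$ is infinite is $\Pi^0_2$-complete [23]. Apply (b) with $\gamma=2^{-1-|H_e|}$, read as $0$ when $H_e$ is infinite. The construction is effective in $e$, and $\gamma_{\rm pol}=\gamma_{\rm pt}$ exactly when $H_e$ is infinite. ∎

### 3.3 Proof of Theorem 3

Write $t$ for the parameter and $a_1,\dots,a_n$ for the rows of $A$. We may assume $p\ge1$. Let $e\ge1$ bound the degrees of the entries of $A,B,b$.

The degree of a rational function is that of its numerator minus that of its denominator. The degree of a vector is the largest degree of its entries. Cramer's rule, applied to a maximal nonsingular submatrix, gives the following fact. If a polynomial matrix $C$ has at most $p$ columns and entries of degree at most $e'$, then for each rational vector $x$ there is a rational vector $x'$ with

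$$Cx'=Cx,\qquad \deg x'\le\deg(Cx)+(p-1)e'. \tag{8}$$

For $J\subset\{1,\dots,n\}$, let $A_J$ be the matrix of the corresponding rows. Using the Hermite normal form, compute a matrix $(U_J\ \ W_J)\in GL_p(\mathbb Q[t])$ such that $A_JW_J=0$ and $A_JU_J$ has full column rank. Every polynomial vector can be written uniquely as

$$x=U_J\xi+W_J\zeta,$$

with $\xi,\zeta$ polynomial. Call $J$ *admissible* if there is a polynomial vector $\zeta^*$ such that $a_iW_J\zeta^*<0$ for all $i\notin J$ and all sufficiently large $|t|$.

To decide admissibility, we use the following result [4].

**Theorem (Ax–Kochen).** *The first-order theory of the field of Laurent series $\mathbb R((\tau))$, with a constant for $\tau$, is decidable.*

Take $\tau=1/t$. A nonzero series is a square exactly when its leading term has even degree and a positive coefficient. For a polynomial, this means positivity for all large $|t|$. So $J$ is admissible if and only if, for some vector $\zeta$ over $\mathbb R((1/t))$, each $-a_iW_J\zeta$ with $i\notin J$ is a nonzero square. Indeed, such a $\zeta$ can be truncated without changing these leading terms, and then multiplied by an even power of $t$. The admissible sets can therefore be listed.

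We claim that every polynomial solution $x$, for any $y$, satisfies

$$\deg(A_Jx)\le e(1+np) \tag{9}$$

for some admissible $J$. Consider the $n+1$ disjoint intervals $(D,D+pe]$, where $D=e+jpe$ and $0\le j\le n$. One of them contains none of the numbers $\deg(a_ix)$. For that interval, put

$$J=\{i:\ \deg(a_ix)\le D\}.$$

By (8), there is $x'$ with $A_Jx'=A_Jx$ and $\deg(Ax')\le D+pe$. Let $i\notin J$. The degree of $a_ix$ exceeds $D+pe$, and so exceeds the degrees of both $b-By$ and $a_ix'$. By (1), $a_ix$ is negative for large $|t|$, and therefore so is $a_i(x-x')$. Multiplying $x-x'$ by the square of a common denominator gives a polynomial vector in $\ker A_J$ with the same signs at infinity. So $J$ is admissible, which proves the claim.

Since $A_JU_J$ is injective, (8) and (9) give a computable bound $D_J$ on the degree of the component $\xi$ of $x$. This bound does not depend on $y$. Let $Y_J$ be the set of $y$ for which there is a polynomial vector $\xi$ of degree at most $D_J$ such that

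$$\forall t\in\mathbb R\ \ \exists\zeta:\qquad A(t)\big(U_J(t)\xi(t)+W_J(t)\zeta\big)+B(t)y<b(t), \tag{10}$$

where $\zeta$ now ranges over real vectors. By [24], $Y_J$ is semialgebraic and computable. We have shown that $Y_{\rm pol}$ is contained in the union of the $Y_J$ over admissible $J$.

Conversely, let $J$ be admissible, and fix $y\in Y_J$ and $\xi$ as in (10). The rows in $J$ do not involve $\zeta$, so they hold everywhere. After scaling $\zeta^*$, we can choose $\rho>0$ such that

$$a_iW_J\zeta^*\le-1\qquad\text{for } i\notin J,\ |t|\ge\rho .$$

The theorem of Bliman and Prieur gives a polynomial $\zeta^0$ that satisfies the inequalities in (10) on $[-3\rho,3\rho]$. Put

$$\zeta(t)=\zeta^0(t)+\Big(\frac t{2\rho}\Big)^{2N}\zeta^*(t).$$

For $|t|\le\rho$, the added term tends to zero uniformly as $N\to\infty$. For $\rho\le|t|\le3\rho$, it can only improve the inequalities. For $|t|\ge3\rho$, it lowers each row outside $J$ by at least $(t/2\rho)^{2N}$, which exceeds any fixed polynomial there when $N$ is large. So $U_J\xi+W_J\zeta$ is a polynomial solution on $\mathbb R$ for large $N$. Hence

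$$Y_{\rm pol}=\bigcup_{J\text{ admissible}}Y_J .\qquad ∎$$

### 3.4 Proof of Theorem 4

We may again assume $Y\subset(0,1)^d$. We turn the system of Proposition 7 into linear congruences in unknown sums of squares, and then merge these into a single membership condition.

**A system of congruences.** Let $\Phi$ be the finite set consisting of the polynomial $s$ and all polynomials $\varphi$ occurring in equations (S). Put

$$P(s,t)=\prod_{\varphi\in\Phi}(t-\varphi(s)),\qquad \alpha=z,\qquad\beta=z-P(s,t).$$

The surfaces $\alpha=0$ and $\beta=0$ are graphs over the $(s,t)$-plane. They meet along the curves

$$\Gamma_\varphi=\{z=0,\ t=\varphi(s)\},\qquad\varphi\in\Phi .$$

Take as unknowns the sums of squares $\sigma_i^\pm,\tau_i^\pm$ ($0\le i\le\ell$) and $\sigma',\sigma'',\tau',\tau'',\sigma^*$ in $\mathbb R[s,t,z]$. Write

$$X_i=\sigma_i^+-\sigma_i^-,\qquad Z_i=\tau_i^+-\tau_i^-,\qquad C=9(\ell+1),\qquad y_0=1.$$

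Require

$$\sum_i(\sigma_i^++\sigma_i^-)+\sigma'+(1-4s^2)\sigma''\equiv C\pmod\beta, \tag{11}$$

$$\sum_i(\tau_i^++\tau_i^-)+\tau'+(1-4t^2)\tau''\equiv C\pmod\alpha. \tag{12}$$

Require also the following *curve equations*:

- on $\Gamma_s$: $X_i=Z_i$ for all $i$, $X_j=y_js$ for $0\le j\le d$, and $X_\ell=\sigma^*$;
- on $\Gamma_s$: $\sum_ic_i(s)X_i=0$, for each equation (L);
- on $\Gamma_\varphi$: $X_i=Z_j$, for each equation (S).

This system is solvable if and only if $y\in Y$. Suppose first that it has a solution. On the surface $\beta=0$, equation (11) bounds each $\sigma_i^\pm$ for $|s|\le\frac12$. So $X_i$ restricts there to a polynomial $u_i(s)$. Similarly, $Z_i$ restricts on $\alpha=0$ to a polynomial in $t$, and the equations on $\Gamma_s$ identify it as $u_i(t)$. Every curve lies on both surfaces. The remaining curve equations thus say that the $u_i$ solve the substitution system, with $\eta_j=y_j$ and $u_\ell\ge0$. By Proposition 7(a), $y\in Y$.

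Conversely, let $y\in Y$. Take the $u_i$ of Proposition 7(b), and put

$$\sigma_i^\pm=\tfrac14(1\pm u_i(s))^2,\qquad \tau_i^\pm=\tfrac14(1\pm u_i(t))^2,\qquad\sigma^*=u_\ell(s).$$

The curve equations hold, and $\sigma_i^++\sigma_i^-\le17/2$ for $|s|\le\frac12$. A univariate polynomial that is nonnegative on $[-\frac12,\frac12]$ has the form $\sigma'+(1-4s^2)\sigma''$ with sums of squares $\sigma',\sigma''$ (Markov–Lukács; see [17]). This gives (11), and (12) follows in the same way.

A polynomial $E$ vanishes on $\Gamma_\varphi$ if and only if

$$E\cdot\frac{P}{t-\varphi(s)}\in(z,P)=(\alpha,\beta).$$

Rename the unknown sums of squares $\varsigma_1,\dots,\varsigma_q$. The whole system then reads

$$E_{-1}\in(\alpha),\qquad E_0,\dots,E_h\in(\alpha,\beta),\qquad E_{h+1}\in(\beta), \tag{13}$$

where

$$E_l=e_l(y)-\sum_{k=1}^qe_{lk}\varsigma_k .$$

Here $e_{lk}\in\mathbb Q[s,t,z]$, and $e_l(y)$ is affine in $y$ with coefficients in $\mathbb Q[s,t,z]$. By adding a trivial equation if necessary, we may assume that $h$ is *odd*.

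**Merging the congruences.** Define

$$m_l=\alpha^{l+2}\beta^{h+2-l}\quad(-1\le l\le h+1),\qquad I=\alpha^2\beta^2(\alpha,\beta)^{h+1}.$$

We claim that arbitrary polynomials $E_l$ satisfy (13) if and only if

$$\sum_{l=-1}^{h+1}m_lE_l=\varsigma_0+\iota\quad\text{for some sum of squares }\varsigma_0\text{ and some }\iota\in I. \tag{14}$$

If (13) holds, every $m_lE_l$ lies in $I$, and we take $\varsigma_0=0$.

Suppose that (14) holds. Then $\varsigma_0$ vanishes on both surfaces, and so does each polynomial whose square occurs in it. Hence $\varsigma_0=\alpha^2\beta^2\varsigma$, with $\varsigma$ a sum of squares. All terms of (14) other than $m_{-1}E_{-1}=\alpha\beta^{h+3}E_{-1}$ are now divisible by $\alpha^2$. Since $\alpha$ and $\beta$ are coprime, $E_{-1}\in(\alpha)$. Symmetrically, $E_{h+1}\in(\beta)$.

The two extreme terms of (14) therefore lie in $I$. Dividing by $\alpha^2\beta^2$ gives

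$$\varsigma\equiv\sum_{l=0}^h\alpha^l\beta^{h-l}E_l\pmod{(\alpha,\beta)^{h+1}}.$$

Let $w$ be a real point lying on exactly one of the curves $\Gamma_\varphi$. There $\partial_tP\ne0$, so the differentials $d\alpha$ and $d\beta$ at $w$ are independent. For each $\xi\in\mathbb R^3$,

$$0\le\varsigma(w+\varepsilon\xi)=\varepsilon^h\sum_{l=0}^hE_l(w)\,d\alpha(\xi)^l\,d\beta(\xi)^{h-l}+O(\varepsilon^{h+1}).$$

As $h$ is odd, the sum vanishes for every $\xi$. Hence $E_l(w)=0$ for $0\le l\le h$. This applies to all but finitely many points of each curve, so $P$ divides $E_l(s,t,0)$. Thus $E_l\in(\alpha,\beta)$, and the claim is proved.

**The preordering.** Put

$$g_k=\sum_lm_le_{lk}\quad(1\le k\le q),\qquad f_0+\sum_jy_jf_j=\sum_lm_le_l(y).$$

Let $T$ be the quadratic module generated by the $g_k$ and by the polynomials $\pm\alpha^{2+i}\beta^{h+3-i}$, $0\le i\le h+1$. The latter generate $I$ as an ideal, and every polynomial is a difference of two squares. So $T$ consists of the polynomials

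$$\varsigma_0+\sum_k\varsigma_kg_k+\iota,$$

with sums of squares $\varsigma_0,\dots,\varsigma_q$ and $\iota\in I$. Every product $m_lm_{l'}$ belongs to $I$. Hence so does every product $g_kg_{k'}$, and $T$ is a preordering.

By the claim, $f_0+\sum_jy_jf_j\in T$ if and only if (13) has a solution in sums of squares, that is, if and only if $y\in Y$.

Finally, take the set $Y$ in (7). Deciding membership in $T$ would decide $H$. Moreover, $Y$ is not semialgebraic: a semialgebraic set meets the parabola $y_2=y_1^2$ in finitely many arcs and points, whereas both $H$ and its complement are infinite. The intersection of $T$ with the span of $f_0,f_1,f_2$ is therefore not semialgebraic either. ∎
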